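# The Limits of Exact Agnostic Sample Compression for Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Attias, Hanneke, Kontorovich and Sadigurschi gave exact agnostic compression schemes for linear regression in $\mathbb R^d$, of size $d+1$ under the $\ell_1$ loss and $d+2$ under the $\ell_\infty$ loss. They asked whether the $\ell_1$ result extends to every class of finite pseudo-dimension. We show that such an extension fails for nearly every other norm of the residuals. A single class of pseudo-dimension one has no bounded exact scheme under any symmetric norm, unless that norm equals $\ell_1$ or dominates $(\ell_1+\ell_\infty)/2$.

For spectral losses, which include the conditional value at risk and the mixtures $\theta\ell_\infty+(1-\theta)\ell_1$, we obtain a complete dichotomy. Under the mixtures with $\theta=0$ or $\theta\ge1/2$, every class of pseudo-dimension $d$ compresses $m$ examples to size $O(d\log^2m)$. Under every other spectral loss, our class requires size $\Omega(m)$. Linear regression, in contrast, needs at most $2d+2$ examples under every spectral loss, and we determine the optimal number exactly.

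## 1 Introduction

A sample compression scheme describes a good predictor by a few training examples and a few bits [13]. In binary classification, finite VC dimension guarantees a scheme whose size does not depend on the sample size [14]. David, Moran and Yehudayoff [7] extended this to *exact agnostic* compression, where the reconstructed predictor must match the best empirical loss in the class. They also showed that under the squared loss this is impossible even for constant functions.

Attias, Hanneke, Kontorovich and Sadigurschi [3] found that the answer depends on the loss. Linear regression has exact schemes of size $d+1$ under $\ell_1$ and $d+2$ under $\ell_\infty$, and no bounded scheme under any other $\ell_p$. Since $d+1$ is the pseudo-dimension of the affine functions, they asked whether pseudo-dimension controls exact $\ell_1$ compression in general.

Two questions underlie this proposal. Which losses, beyond the $\ell_p$ family, allow exact compression of linear regression? And when linear regression compresses, is its pseudo-dimension the reason?

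**Main results.** We measure the residuals by an arbitrary *symmetric loss*, meaning a norm that depends only on the empirical distribution of their absolute values. The *spectral* losses are those that take a weighted average of the sorted absolute residuals. They include the conditional value at risk (CVaR), which averages the worst $u$-fraction of them, and the mixtures
$$M_\theta=\theta\,\ell_\infty+(1-\theta)\,\ell_1 .$$

We first classify the spectral losses (Theorem 2). Under $M_\theta$ with $\theta=0$ or $\theta\ge1/2$, pseudo-dimension $d$ guarantees an exact scheme of size $O(d\log^2m)$. Under every other spectral loss, one fixed class $\mathcal E$ of pseudo-dimension one requires size $\Omega(m)$. So adding an arbitrarily small multiple of $\ell_\infty$ to $\ell_1$ destroys compressibility, which returns exactly when the two weights become equal.

We then treat all symmetric losses (Theorem 3). If $\mathcal E$ has a bounded exact scheme under a loss $N$, then $N=\ell_1$ or $N\ge M_{1/2}$. In particular, among symmetric losses that are not within a constant factor of $\ell_\infty$, the $\ell_1$ loss is the only one for which the question of [3] can have a positive answer. We do not decide that question for $\ell_1$ itself.

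Finally, linear regression compresses under every spectral loss (Theorem 10). The optimal number of retained examples is exactly
$$d+1+\min\{J,\,d+1\},$$
where $J$ counts the CVaR levels in the loss other than the plain average. The schemes of [3] are the cases $J=0$ and $J=1$, and both are optimal. Under CVaR, therefore, linear regression needs $d+2$ examples, while a class of pseudo-dimension one needs size $\Omega(m)$.

**Related work.** The closest lower bounds are those of [7] for $\ell_2$ and [3] for $\ell_p$. Both count the optimal constants that a few labels can generate, and we use that method in Section 4.2. For spectral losses it gives no growing bound, because constants compress to two examples. To our knowledge, no loss was previously known under which linear regression has a bounded exact scheme and some class of finite pseudo-dimension has none.

Learnable classes without bounded compression are known for partial concepts [2] and for multiclass problems [16], with roughly logarithmic lower bounds. On the positive side, Cai et al. [6] compress VC classes to size $O(d^2\log^2d)$. Attias, Hanneke and Ramaswami [4] reduce approximate compression for regression to the binary case. Zhang, Yang and Wang [21] answer the question of [3] on approximate compression under the squared loss. Our lower bounds concern exact schemes only.

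Spectral losses come from risk theory [1, 18] and are used in learning and regression [8, 20]. Our upper bounds rely on median boosting [9, 10], on the point-dependent tolerances of [3], and on a vertex argument that is standard for ordered median problems [15]. Our lower bounds give each hypothesis its own numerical scale or offset. This is akin to the encoding of a function's identity in its values in [5], except that here the labels do not reveal it.

| Class | Loss | Exact compression | Reference |
|---|---|---|---|
| Linear | $\ell_1$; $\ell_\infty$ | $\le d+1$; $\le d+2$ | [3] |
| Constants | $\ell_2$; $\ell_p$ with $1<p<\infty$ | $\Omega(m)$; $\Omega(\log m)$ | [7]; [3] |
| Linear | Any spectral loss | Exactly $d+1+\min\{J,d+1\}$ examples | Theorem 10 |
| Pseudo-dimension $d$ | $M_\theta$, $\theta\in\{0\}\cup[1/2,1]$ | $O(d\log^2m)$ | Theorem 2 |
| $\mathcal E$ | Any other spectral loss | $\Theta(m)$ | Theorem 2 |
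| $\mathcal E$ | $M_{1/2}$ | $\Omega(\log m)$ | Remark 6 |
| $\mathcal E$ | Any symmetric $N\ne\ell_1$ with $N\not\ge M_{1/2}$ | Unbounded | Theorem 3 |

*Table 1: Exact agnostic compression of $m$ examples. The class $\mathcal E$ has pseudo-dimension one.*

## 2 Preliminaries

**Losses.** A *symmetric loss* is a function $N$ on $\bigcup_m\mathbb R^m$ with three properties: it is a norm on each $\mathbb R^m$, it depends only on the empirical distribution of $|r_1|,\dots,|r_m|$, and $N(1,\dots,1)=1$. The loss of $f$ on a sample $S=((x_i,y_i))_{i\in[m]}$ is
$$L(f,S)=N\big(f(x_1)-y_1,\dots,f(x_m)-y_m\big).$$
As in [3, 7], an instance may occur several times, with different labels.

We write $\ell_1(r)=\frac1m\sum_i|r_i|$ and $\ell_\infty(r)=\max_i|r_i|$. By convexity and symmetry, $N$ is nondecreasing in each $|r_i|$, and it does not increase when some coordinates are replaced by their average. Hence $\ell_1\le N\le\ell_\infty$.

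Let $r^*$ be the nonincreasing rearrangement of $|r|$, viewed as a step function on $[0,1)$. Put $A_u(r)=\frac1u\int_0^ur^*$ for $0<u\le1$, and $A_0=\ell_\infty$. The *spectral loss* of a probability measure $\mu$ on $[0,1]$ is $\int A_u\,d\mu(u)$. It gives the $i$th largest absolute residual the weight
$$\Phi(i/m)-\Phi((i-1)/m),\qquad\text{where }\ \Phi(0)=0,\quad \Phi(s)=\int\min\{1,s/u\}\,d\mu(u)\ \text{ for } s>0. \tag{1}$$
The function $\Phi$ is concave and nondecreasing on $[0,1]$, and continuous on $(0,1]$, with $\Phi(0+)=\mu(\{0\})$. It is affine on an open interval exactly when $\mu$ gives that interval no mass.

**Exact sample compression schemes.** A scheme consists of two arbitrary maps. The map $\kappa$ sends a sample to a sub-multiset of it together with a bit string. The map $\rho$ sends this pair to a function in $\mathbb R^{\mathcal X}$, called the *output*. The scheme is *exact* for $\mathcal F$ if every sample satisfies
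$$L(\rho(\kappa(S)),S)\le\inf_{f\in\mathcal F}L(f,S).$$
Its size $k(m)$ is the largest number of examples plus bits that it uses on samples of length at most $m$.

On samples drawn from a finite pool $Z$ of labeled examples, a scheme that uses at most $k$ examples and $b$ bits has at most
$$\binom{|Z|+k}{k}\,2^{b+1} \tag{2}$$
outputs. If $\kappa$ may also order the retained examples, the bounds in Theorem 2(b) and Remark 6 lose a factor logarithmic in the size. Theorems 3 and 10 are unaffected.

**Complexity measure.** The pseudo-dimension $\mathrm{Pdim}(\mathcal F)$ is the VC dimension of the sets $\{(x,y):f(x)>y\}$, $f\in\mathcal F$.

Let $\mathcal X$ be the set of nondecreasing maps $x:[0,1]\to[0,1]$, and let
$$\mathcal E=\{x\mapsto x(t):\ t\in[0,1]\}.$$
Any two sets of the form $\{t:x(t)>y\}$ are nested, so $\mathrm{Pdim}(\mathcal E)=1$. We use only the following property of $\mathcal E$. A *chain* is a subset of $\mathbb R^q$ that is totally ordered coordinatewise. We view it as a function class on $q$ instances.

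**Lemma 1.** *An exact scheme for $\mathcal E$ yields an exact scheme of no larger size for any bounded chain $H$, on samples with labels in any fixed finite set $Y\subset\mathbb R$.*

*Proof.* Applying one increasing affine map to all labels and predictions multiplies all losses by a constant. So we may assume $Y\subset[0,1]$ and $H\subset[1/4,3/4]^q$. The coordinate average $\bar h$ is strictly increasing along $H$. Define
$$x_j(t)=\sup\big(\{j/(8q)\}\cup\{h_j:\ h\in H,\ \bar h\le t\}\big).$$
These maps are nondecreasing, they differ at $t=0$, and $x_j(\bar h)=h_j$ for $h\in H$. Thus the restriction of $\mathcal E$ to $x_1,\dots,x_q$ contains $H$. ∎

## 3 Exact Agnostic Compression for Real-Valued Function Classes

This section proves our two main theorems.

**Theorem 2 (Dichotomy for spectral losses).** *Let $N$ be a spectral loss.*

*(a) If $N=M_\theta$ with $\theta\in\{0\}\cup[1/2,1]$, then every $\mathcal F\subseteq[0,1]^{\mathcal X}$ of pseudo-dimension at most $d\ge1$, on any domain, has an exact scheme of size $O(d\log^2m)$.*

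*(b) Otherwise, every exact scheme for $\mathcal E$ has size $\Omega(m)$, with a constant depending only on $N$.*

**Theorem 3 (General symmetric losses).** *If $\mathcal E$ has an exact scheme of bounded size under a symmetric loss $N$, then either $N=\ell_1$, or $N(r)\ge M_{1/2}(r)$ for all $r$.*

**The obstruction.** Consider the loss $M_{1/4}$ and $n$ instances, each carrying one label $2$ and five labels $-1$. Start from the zero predictor, and lower it by a small $t$ on a fraction $s>0$ of the instances. The loss changes by $t(1/4-s/2)$, so progress requires moving more than half of the instances together. Nonsmooth, nonseparable objectives stall coordinate descent in the same way (see [19]).

Now negate the labels on a hidden set of instances. To improve on zero at all, a scheme must know much about that set. A chain, however, can contain an improving predictor for every hidden set, each at its own tiny scale.

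### 3.1 Exact Compression for $\theta\in\{0\}\cup[1/2,1]$

Closing $\mathcal F$ in the product topology changes neither its pseudo-dimension nor its optimal losses. We may therefore assume that all minima below are attained. We use the following form of median boosting, proved in Appendix A.

**Lemma 4.** *There is $q=O(d)$ with the following property. Let $A$ be a set of at most $m$ instances, with closed intervals $I_x$ for $x\in A$. Suppose that any $q$ or fewer of the constraints $f(x)\in I_x$ are satisfied by some $f\in\mathcal F$. Then a function satisfying all of them can be reconstructed from $O(\log m)$ lists of at most $q$ pairs $(x,I_x)$.*

*Proof of Theorem 2(a).* Let $A$ be the set of instances in $S$, and let $m_x$ be the number of examples at $x$. Put $\varphi_x(v)=\sum_{i:x_i=x}|v-y_i|$. Let $f^\star\in\mathcal F$ minimize the loss. The output $g$ is built in four steps.

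1. If $\theta\ge1/2$, define
$$\delta=\max_{K\subseteq A,\,|K|\le q}\ \min_{f\in\mathcal F}\ \max_{i:x_i\in K}|f(x_i)-y_i|,\qquad s=\max_i|f^\star(x_i)-y_i|-\delta\ \ge0 .$$
Let $B_x$ be the interval of values within $\delta$ of every label at $x$. Lemma 4 gives $g_0$ with $g_0(x)\in B_x$ on $A$. If $\theta=0$, put $B_x=\mathbb R$, $s=0$ and $g_0=0$.

2. Let $T_x$ be the interval of minimizers of $\varphi_x$ over $B_x$. Define
$$\gamma=\max_{x\in A}\mathrm{dist}(f^\star(x),T_x),\qquad \eta=\max_{K\subseteq A,\,|K|\le q}\ \min_{f\in\mathcal F}\ \max_{x\in K}\mathrm{dist}(f(x),T_x)\ \le\gamma .$$
Let $x^\circ$ attain $\gamma$.

3. If $\eta\le\gamma/(2m)$, put $I_x=T_x+[-\eta,\eta]$. Otherwise let $\zeta=\eta/(2m)$. In this second case, put $I_x=T_x$ when $f^\star(x)\in T_x$. For the other $x$, lay a grid of mesh $\zeta$ from the endpoint of $T_x$ nearest to $f^\star(x)$, and let $I_x$ be a closed grid cell containing $f^\star(x)$. In both cases, Lemma 4 gives $h$ with $h(x)\in I_x$ on $A$.

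4. Let $s'=\max_{x\in A}\mathrm{dist}(h(x),B_x)$. Let $g(x)$ be the point of $[h(x)-s',h(x)+s']$ nearest to $g_0(x)$, except that $g(x^\circ)=\min T_{x^\circ}$.

*Compression correctness.* We first show that every $x\in A$ satisfies
$$\min_{B_x}\varphi_x\le\varphi_x(f^\star(x))+m_xs-\mathrm{dist}(f^\star(x),T_x). \tag{3}$$
Let $v'$ be the projection of $v=f^\star(x)$ onto $B_x$, and let $a=|v-v'|\le s$. The projection brings some label closer by $a$, so $\varphi_x(v')\le\varphi_x(v)+(m_x-2)a$. The slopes of $\varphi_x$ on $B_x\setminus T_x$ are nonzero integers, so $\varphi_x(v')\ge\min_{B_x}\varphi_x+\mathrm{dist}(v',T_x)$. Together with $\mathrm{dist}(v',T_x)\ge\mathrm{dist}(v,T_x)-a$, this gives (3).

Next we claim that
$$\sum_{x\in A}\varphi_x(g(x))\le\sum_{x\in A}\varphi_x(f^\star(x))+ms. \tag{4}$$
In the first case of step 3, $s'\le\eta$, so $g(x)$ is within $2\eta$ of $T_x$. Summing (3) and using $2m\eta\le\gamma$ gives (4).

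In the second case, $s'\le s+\zeta$ and $\varphi_x(h(x))\le\varphi_x(f^\star(x))+m_x\zeta$. Hence $\varphi_x(g(x))\le\varphi_x(f^\star(x))+m_x(s+2\zeta)$ for $x\ne x^\circ$. Applying (3) at $x^\circ$ and using $2m\zeta\le\gamma$ gives (4).

For $\theta=0$, inequality (4) is the required guarantee. For $\theta\ge1/2$, the interval in step 4 meets $B_x$, and $g_0(x)\in B_x$, so $g(x)\in B_x$ on $A$. Thus $g$ beats $f^\star$ by at least $s$ in $\ell_\infty$ and loses at most $s$ in $\ell_1$. Therefore
$$L(g,S)\le L(f^\star,S)+(1-2\theta)s\le L(f^\star,S).$$

*Compression size.* The number $\delta$ is determined by the extreme labels at $q$ instances. Each endpoint of $B_x$ or $T_x$ is a label at $x$, possibly shifted by $\pm\delta$. The number $\eta$ is determined by $q$ of the intervals $T_x$. A grid cell in step 3 has index at most $\gamma/\zeta+1\le4m^2+1$. Once $h$ is known, one example determines $s'$.

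In total we retain $O(d\log m)$ examples. Each use of an example costs $O(\log m)$ bits, and so does recording $m$. ∎

### 3.2 Sublinear Size Is Impossible for Every Other Spectral Loss

A *template* is a sample on instances $0,1,\dots,n$, with labels in $\{\pm1,\pm2,\pm3\}$, of the following form. Instances $1,\dots,n$ carry the same multiset of labels. The multiset at instance $0$, which may be empty, is symmetric about zero.

For $g\in\mathbb R^n$, let $G(g)$ be the loss of the predictor $(0,g)$. Call $g$ *improving* if $G(g)<G(0)$. The next lemma holds for every symmetric loss.

**Lemma 5.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds for large $n$. Suppose that a template $S$ has improving vectors, and that the largest number $z$ of zero coordinates in an improving vector satisfies $\varepsilon n\le z\le(1-\varepsilon)n$. Then every exact scheme for $\mathcal E$ has $k(|S|)\ge c_\varepsilon n$.*

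*Proof.* The function $G$ is convex and invariant under permutations. Average an improving vector with $z$ zeros over its support. This shows that, for some $t\ne0$, the vector $t\mathbf 1_B$ is improving whenever $|B|=n-z$. After negating all labels if necessary, $t>0$.

For $R\subseteq[n]$ with $|R|\le z$, form $S_R$ by negating the labels at the instances in $R$. Let $\sigma_R$ be the map that negates the coordinates in $R$. The loss of $(g_0,g)$ on $S_R$ is convex and even in $g_0$. It is therefore at least $G(\sigma_Rg)$, with equality at $g_0=0$.

Choosing $B$ disjoint from $R$ gives $G(\sigma_R\,t\mathbf 1_B)<G(0)$. By continuity, some vector $h_R$ with all coordinates strictly positive has $G(\sigma_Rh_R)<G(0)$. By convexity, this remains true when $h_R$ is multiplied by any factor in $(0,1]$. List the sets $R$, and shrink each $h_R$ until it lies below its predecessor. The vectors $(0,h_R)$ now form a chain.

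By Lemma 1 we have an exact scheme for this chain. Its output $(g_0,g)$ on $S_R$ must satisfy $G(\sigma_Rg)<G(0)$. If $S_R$ and $S_{R'}$ have the same output, then $(\sigma_Rg+\sigma_{R'}g)/2$ is improving and vanishes on $R\triangle R'$. Hence $|R\triangle R'|\le z$.

Kleitman's theorem [12] states that, for $n>2j$, a family of subsets of $[n]$ with all symmetric differences of size at most $2j$ has at most $\sum_{i\le j}\binom ni$ members. So the number of distinct outputs is at least
$$\frac{\sum_{i\le z}\binom ni}{\sum_{i\le\lceil z/2\rceil}\binom ni}=2^{\,n[H(\min\{z/n,1/2\})-H(z/2n)]-O(\log n)},$$
where $H$ is the binary entropy. The bracket is bounded away from zero for $z/n\in[\varepsilon,1-\varepsilon]$. The samples use a pool of at most $6(n+1)$ labeled examples, so (2) forces size $\Omega(n)$. ∎

*Proof of Theorem 2(b).* Fix rationals $0\le c<a<1$, to be chosen below. Build a template of length $m=qn$, where $q$ depends only on $a$ and $c$:

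- a fraction $c$ of the examples lie at instance $0$, half with label $3$ and half with label $-3$;
- a fraction $a-c$ have label $2$, and a fraction $1-a$ have label $-1$, both spread evenly over instances $1,\dots,n$.

When $\max_j|g_j|<1/2$, the absolute residuals satisfy $3>2-g_j>1+g_{j'}>0$ for all $j,j'$. The three groups thus occupy the rank intervals $(0,c]$, $(c,a]$ and $(a,1]$. In this range, $G(g)-G(0)$ is linear on each region where the order of the coordinates of $g$ is fixed.

For $|B|=sn$ and $0<t<1/2$, formula (1) gives $G(\pm t\mathbf 1_B)-G(0)=t\Delta_\pm(s)$, where
$$\Delta_+(s)=\Phi(a+s(1-a))+\Phi(a-s(a-c))-2\Phi(a),$$
$$\Delta_-(s)=\Phi(c+s(a-c))+\Phi(1-s(1-a))-\Phi(c)-\Phi(1).$$
Both functions are concave on $[0,1]$ and vanish at $0$, and $\Delta_+(1)=-\Delta_-(1)$.

It suffices to choose $a$ and $c$ so that
$$\Delta_-(s_0)>0>\Delta_-(s_1)\qquad\text{for some }0<s_0<s_1<1. \tag{5}$$
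Indeed, concavity then gives $\Delta_-<0$ on $[s_1,1]$, so some improving vector has support of size $\lceil s_1n\rceil$. It also gives $\Delta_-\ge0$ on $[0,s_0]$ and, since $\Delta_+(1)>0$, that $\Delta_+\ge0$ on $[0,1]$.

Suppose an improving $g$ had support of size at most $s_0n$. By convexity we may shrink it into the range above. It is a nonnegative combination of vectors $\mathbf 1_{\{g>t\}}$ and $-\mathbf 1_{\{g<-t\}}$ with $t\ge0$, all ordered compatibly with $g$. So $G(g)-G(0)$ is a nonnegative combination of values $\Delta_\pm(s)$ with $s\le s_0$, which is a contradiction. Lemma 5 therefore applies and gives $k(qn)=\Omega(n)$.

It remains to arrange (5).

*Case 1: $\mu((0,1))=0$.* Then $N=M_\theta$ with $0<\theta<1/2$. Take $c=0$. For $s>0$,
$$\Delta_-(s)=\theta-(1-\theta)(1-2a)s,$$
and (5) holds once $a$ is small enough that $(1-\theta)(1-2a)>\theta$.

*Case 2: $\mu((0,1))>0$.* Choose a rational $c>0$ such that $\Phi$ is not affine on $[c,1]$. Let $a_0\in(c,1)$ be the unique solution of $2\Phi(a_0)=\Phi(c)+\Phi(1)$. We may assume that $\Phi$ fails to be affine on at least one of $[c,a_0]$ and $[a_0,1]$. Otherwise $\Phi$ has a corner at $a_0$, and a slight increase of $c$ moves $a_0$ past the corner.

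With $a=a_0$, the function $\Delta_-$ is concave, not affine, and zero at both endpoints. So $\Delta_-(1/2)>0$. For rational $a$ slightly below $a_0$, we still have $\Delta_-(1/2)>0$, while $\Delta_-(1)=2\Phi(a)-2\Phi(a_0)<0$. Since $\Delta_-$ is continuous, (5) follows. ∎

**Remark 6 (The critical mixture).** Under $M_{1/2}$, the class $\mathcal E$ requires size $\Omega(\log m)$. So the dependence on $m$ in Theorem 2(a) cannot be removed there.

To see this, let $b=17n2^n$, and give each of $n$ instances one label $1$ and $b-1$ labels $0$. A predictor $g$ with mean $\bar g$ and minimum $\gamma$ has
$$2L\ge1+\tfrac1b+(1-\tfrac2b)(\bar g-\gamma)-\tfrac{2\gamma}b,$$
with equality for the constants in $[0,1/2]$. If $g$ is as good as such a constant, then $\gamma\le2L\le2$. Hence $\bar g-\gamma\le8/b$ and $\max g-\min g\le8n/b$.

List the vectors $u^1,\dots,u^{2^{n-1}}\in\{0,1\}^n$ with first entry $0$. Form the $a$th sample by adding $2^{-n}u^a_j$ to the labels at instance $j$. The vectors $2^{-n}(a\mathbf 1+u^a)$ form a chain. So the output $g$ on the $a$th sample makes $g-2^{-n}u^a$ vary by at most $8n/b<2^{-n-1}$, and the outputs are all distinct. The pool has at most $4n$ elements, so (2) gives size $\Omega(n)$ for $m=nb$.

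### 3.3 Bounded Size Is Impossible for General Symmetric Losses

We now prove Theorem 3. Throughout, assume that $\mathcal E$ has an exact scheme of bounded size $k$ under $N$.

**Proof overview.** Bounded size has two geometric consequences. When the labels are fixed and their weights vary, finitely many values supply all the minimizers that are needed (Lemma 8). Also, if the optimal prediction at an instance is not unique, then that instance can be split into two halves that receive different optimal predictions (Lemma 9). Unless $N\ge M_{1/2}$, these facts force $N$ to be linear on a cone with nonempty interior. Unless $N=\ell_1$, this cone has a boundary point at which all residuals are positive. There the two facts contradict each other.

**Real masses.** We identify $r\in\mathbb R^m$ with a step function on $[0,1)$. All subsets of $[0,1)$ below are finite unions of half-open intervals. The *mass* of a set is its length, and $\langle f,g\rangle=\int fg$. The next lemma is proved in Appendix A.

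**Lemma 7.** *The loss $N$ extends to a norm on all step functions. The extension depends only on the distribution of $|f|$, and it does not increase when $f$ is averaged over the cells of a partition. It is jointly continuous in the values and the masses of the cells, as long as the masses stay positive.*

Samples may therefore carry positive real weights. Fix a bounded chain and a finite pool. By Lemma 1 and (2), the scheme has finitely many outputs on this pool. For every weighted sample from the pool and every member of the chain, one of these outputs is at least as good as that member. To see this, approximate the weights by rationals and pass to a subsequence with a constant output.

A *design* consists of a step function $r$ and nonzero $\{0,\pm1\}$-valued step functions $v_1,\dots,v_q$ with disjoint supports. Its objective is
$$G(g)=N\Big(r+\sum_jg_jv_j\Big).$$
A weighted sample realizes it as follows. Instance $j$ receives the labels $-v_jr$ on the support of $v_j$. Each remaining cell gives instance $0$ the labels $r$ and $-r$, with half of the cell's mass on each. The loss of $(g_0,g)$ is convex and even in $g_0$, so it is at least $G(g)$, with equality at $g_0=0$.

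**Lemma 8 (Finitely many minimizers).** *Fix the values of $r$ and of a nonzero $\{0,\pm1\}$-valued $v$ on finitely many cells. There is a finite set $V\subset\mathbb R$ that contains a minimizer of $t\mapsto N(r+tv)$ for every choice of positive cell masses.*

*Proof.* By monotonicity, some minimizer has $|t|\le\max|r|$. Use the chain $\{(0,t):|t|\le\max|r|\}$. The pool does not depend on the masses. Let $V$ consist of the values of the outputs at instance $1$. ∎

**Lemma 9 (Splitting).** *Suppose a design has two minimizers that differ in the first coordinate. Fix a partition on whose cells the design is constant, and let $h$ be a $\pm1$-valued step function with mean zero on each cell. Then there are $g$ and $s>0$ with*
$$N\Big(r+\sum_jg_jv_j+s\,h\,v_1\Big)=\min G .$$

*Proof.* Fix an even $n>k+1$. Cut each cell into $n$ equal parts, which splits instance $1$ into $n$ identical instances. The new objective $G_n$ is convex and symmetric in these $n$ coordinates, so $\min G_n=\min G$.

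Suppose some minimizer of $G_n$ is not constant on these coordinates. Averaging its larger half and its smaller half separately gives a minimizer with two distinct values, which proves the lemma. So assume that every minimizer is constant on them.

By hypothesis, $G_n$ has minimizers $g^\circ$ and $g^\circ+z$ with $z_1=\dots=z_n\ne0$. Changing the signs of some $v_j$, we may assume $z\ge0$. For an integer $M$, list the $T=M^{n-1}$ vectors $u^1,\dots,u^T\in\{0,\dots,M-1\}^n$ with first entry $0$, and pad them with zeros. Put $\varepsilon=z_1/(TM)$.

Form the $a$th weighted sample by adding $\varepsilon u^a_j$ to all labels at instance $j$. The vector
$$g^\circ+(a/T)z+\varepsilon u^a$$
is optimal for it, and these vectors form a chain. So each of the $T$ samples has an optimal predictor among the outputs. A common optimum for samples $a$ and $a'$ would make $u^a-u^{a'}$ constant on the first $n$ coordinates, which forces $a=a'$.

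There are thus at least $M^{n-1}$ outputs. But the pool has $O(M)$ elements, so (2) allows only $O(M^k)$. This is a contradiction for large $M$. ∎

Call a step function $\lambda$ *dual* if $\langle\lambda,f\rangle\le N(f)$ for all $f$. We need the following fact.

**(D)** If $r$ and $v$ are constant on the cells of a partition and $t=0$ minimizes $N(r+tv)$, then some dual $\lambda$, constant on those cells, has $\langle\lambda,r\rangle=N(r)$ and $\langle\lambda,v\rangle=0$.

This is the Hahn–Banach theorem in the space of functions constant on the cells. The inequality $\langle\lambda,f\rangle\le N(f)$ extends to all $f$ by averaging over the cells.

*Proof of Theorem 3.* Assume that $N\ne\ell_1$ and $N\not\ge M_{1/2}$.

*Step 1: $N$ is linear on a cone with nonempty interior.* For $p\in(0,1)$, call $[0,p)$ and $[p,1)$ the two *blocks*. Let $v^p$ take the values $1$ and $-1$ on them, and let $\lambda^p$ take the values $\frac1{2p}$ and $\frac1{2(1-p)}$. Let $P_t$ be the set of $p$ for which $t$ minimizes $N(1+tv^p)$. Each $P_t$ is closed in $(0,1)$, and $1/2\in P_0$ by symmetry.

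If $p\in P_0$, then (D) shows that $\lambda^p$ is dual. If this held for all $p$, then letting $p\to0$ in $N(r)\ge\langle\lambda^p,r^*\rangle$ would give $N\ge M_{1/2}$. Hence $P_0\ne(0,1)$. By Lemma 8, finitely many of the sets $P_t$ cover $(0,1)$. By connectedness, some $p$ lies in $P_0\cap P_t$ with $t\ne0$.

Fix these $p$ and $t$, write $\lambda=\lambda^p$, and define
$$C=\{f:\ N(f)=\langle\lambda,f\rangle\}.$$
This is a convex cone. Its members are nonnegative, because $\lambda>0$ and $\langle\lambda,|f|\rangle\le N(f)$. It is preserved by rearranging within a block and by averaging over a subset of a block.

Both $1$ and $1+tv^p$ lie in $C$. By Lemma 9, so does some $1+gv^p+s\,h\,v^p$ with $s>0$. Rearranging and averaging $hv^p$ produces every step function that is bounded by $1$ and has mean zero on both blocks. So $1+gv^p+e\in C$ whenever $|e|\le s$ and $e$ has mean zero on both blocks.

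The functions $1$ and $1+tv^p$ span those that are constant on each block. Consequently, $C$ contains every step function uniformly close to
$$f_0=(1+gv^p)+1+(1+tv^p).$$

*Step 2: exit points from $C$ persist when the masses change.* Consider a partition that refines the blocks, with cell masses $w$. Let $C_w$ be the closed convex cone of value vectors whose step function lies in $C$. All changes of masses below preserve the masses of the two blocks.

**Claim.** *Let $r\in C_w$, and let $v$ be $\{0,\pm1\}$-valued, vanish on some cell of each block, and satisfy $\langle\lambda,v\rangle=0$. Suppose that $r-tv\in\operatorname{int}C_w$ for small $t>0$, and that $r+tv\notin C_w$ for all $t>0$. Then $r\in C_{w'}$ for all $w'$ near $w$ under which $\langle\lambda,v\rangle=0$ still holds.*

We first note two continuity facts, valid for any positive $w$. A point outside $C_w$ stays outside $C_{w'}$ for $w'$ near $w$, by Lemma 7. Also, a point of $\operatorname{int}C_w$ stays in $\operatorname{int}C_{w'}$. To see the latter, lay out both partitions as consecutive intervals. Averaging over the second partition maps $C_w$ into $C_{w'}$, by a matrix that tends to the identity as $w'\to w$.

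So for $w'$ near $w$, the line $r+\mathbb Rv$ meets $\operatorname{int}C_{w'}$, and its exit time
$$\tau(w')=\max\{t:\ r+tv\in C_{w'}\}$$
tends to $0$ as $w'\to w$. It suffices to show that $\tau(w')$ lies in the finite set $V$ of Lemma 8 whenever $\langle\lambda,v\rangle=0$ under $w'$.

For such $w'$, the minimizers of $N(r+tv)$ form exactly the chord $\{t:r+tv\in C_{w'}\}$. Fix $t_1<t_2$ strictly inside the chord. Both give interior points of $C_{w'}$. Move a little mass from a cell with $v=1$ to a cell with $v=0$ in the same block. Both points stay in the cone, and now $\langle\lambda,v\rangle<0$. So the value at $t_2$ is smaller than the value at $t_1$, and every minimizer exceeds $t_1$.

One of these minimizers lies in $V$. Letting the moved mass tend to zero shows that $V$ meets $[t_1,\tau(w')]$. Letting $t_1\uparrow\tau(w')$ gives $\tau(w')\in V$, which proves the claim.

*Step 3: a smooth boundary point.* Cut each block into $n$ equal cells. Each cell $j$ has $\langle\lambda,\mathbf 1_j\rangle=1/(2n)$. Let $C_n\subseteq\mathbb R^{2n}$ be the corresponding cone.

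Suppose $C_n$ is the whole nonnegative orthant. Then the indicator of each block has norm $1/2$. If the blocks had different masses, the indicator of the larger could be rearranged to cover the smaller and more, and its pairing with $\lambda$ would exceed $1/2$. So $p=1/2$, $\lambda\equiv1$, and $N=\ell_1$ on $\mathbb R^{2n}$. Since $N\ne\ell_1$ on some $\mathbb R^m$, we can fix a multiple $n\ge10$ of $m$ for which $C_n$ is not the whole orthant.

The boundary of $C_n$ then meets the open orthant. With respect to surface measure, almost every boundary point has a unique supporting hyperplane, because convex functions are differentiable almost everywhere [17, Theorem 25.5]. For cells $j\ne j'$ in one block, the hyperplane $r_j=r_{j'}$ passes through the interior point $f_0$, so it meets the boundary in a null set. We may therefore choose a boundary point $r>0$ that has distinct values within each block and a unique outer normal $\nu$, up to scaling.

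We have $\langle\nu,r\rangle=0$. By averaging, $\langle\nu,f\rangle\le0$ on all of $C$. Uniqueness of the normal gives
$$e\in\mathbb R^{2n},\ \langle\nu,e\rangle<0\quad\Longrightarrow\quad r+te\in\operatorname{int}C_n\ \text{ for small }t>0. \tag{6}$$
Since $r>0$, the normal is positive on some cell $i$ and negative on some cell $i'$. Put $v=\mathbf 1_i-\mathbf 1_{i'}$. The claim applies to $r$ and $v$.

*Step 4: all but six cells can move freely.* Call a cell *outer* if it is $i$ or $i'$, or if it has the largest or smallest value of $r$ among the remaining cells of its block. There are six outer cells. Let $I$ be the union of the other, *inner*, cells.

By the claim, we stay in $C$ when a small part of an inner cell takes the value of either of those two extreme cells in its block. By convexity, there is $c>0$ such that $r\pm c\mathbf 1_P\in C$ for every sufficiently small subset $P$ of an inner cell.

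For a fixed $K$, every $Q\subseteq I$ is a disjoint union of at most $K$ such sets. Averaging gives $r\pm(c/K)\mathbf 1_Q\in C$. Taking convex combinations over level sets, we obtain
$$r+e\in C\quad\text{for every step function $e$ supported on $I$ with }|e|\le c/(2K). \tag{7}$$
In particular, if a step function pairs nonpositively with $C$ and to zero with $r$, then it vanishes on $I$. This applies to $\nu$.

*Step 5: after rescaling $\nu$, the function $\lambda+\nu$ is dual.* Fix two inner cells. For $0\le\eta<1/2$, let $Q_\eta$ consist of a fraction $1/2+\eta$ of each, and put $v_\eta=\mathbf 1_i-\mathbf 1_{Q_\eta}$. Then $\langle\lambda,v_\eta\rangle=-\eta/n$. By (6) and (7), for small $t>0$,
$$r-tv_\eta=\tfrac12(r-2t\mathbf 1_i)+\tfrac12(r+2t\mathbf 1_{Q_\eta})\in C .$$
So for $\eta>0$ we have $N(r-tv_\eta)>N(r)$, and all minimizers of $t\mapsto N(r+tv_\eta)$ are nonnegative.

By Lemma 8, a single $t\ge0$ is a minimizer along a sequence $\eta\downarrow0$, and hence also for $\eta=0$. Minimizers for $\eta=0$ satisfy $r+tv_0\in C$. Since $\langle\nu,v_0\rangle>0$, this forces $t=0$.

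Thus $0$ is a minimizer for some $\eta>0$. By (D), there is a dual $\lambda'$ with $\langle\lambda',r\rangle=N(r)$ and $\langle\lambda',v_\eta\rangle=0$. The difference $\lambda'-\lambda$ is nonzero, pairs nonpositively with $C$, and pairs to zero with $r$. By Step 4 it vanishes on $I$, so it is constant on each of the $2n$ cells. It is therefore a positive multiple of $\nu$, and we rescale $\nu$ to equal it.

*Step 6: the contradiction.* Let $\lambda_\varepsilon=\lambda+\varepsilon\nu$, with $\varepsilon\in(0,1)$ so small that $0<\langle\lambda_\varepsilon,\mathbf 1_j\rangle<1/n$ for each outer cell $j$. Since $\langle\lambda,\mathbf 1_I\rangle=1-3/n>6/n$, there are disjoint sets $Q_j\subseteq I$ with $\langle\lambda,\mathbf 1_{Q_j}\rangle=\langle\lambda_\varepsilon,\mathbf 1_j\rangle$.

Consider the design given by $r$ and the six functions $v_j=\mathbf 1_j-\mathbf 1_{Q_j}$. We have $\langle\lambda_\varepsilon,v_j\rangle=0$ for each $j$, and $\lambda_\varepsilon$ is dual. So the minimum of the design is $\langle\lambda_\varepsilon,r\rangle=N(r)$. Moreover, $\lambda_\varepsilon$ is a strict convex combination of the dual functions $\lambda$ and $\lambda+\nu$, so
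$$N(f)=\langle\lambda_\varepsilon,f\rangle\iff f\in C\ \text{ and }\ \langle\nu,f\rangle=0. \tag{8}$$

For small $t>0$, the choice $g_j=tr_j$ gives $(1+t)r$ plus a small function supported on $I$. By (7) and (8), it is a minimizer. It differs from the minimizer $g=0$ in coordinate $i$.

Apply Lemma 9 to that coordinate, use (8), and average over each cell other than $i$. We obtain $\bar f\in C_n$ and $s>0$ with
$$\langle\nu,\bar f\rangle=0\qquad\text{and}\qquad\bar f\pm s\,h\mathbf 1_i\in C,$$
where $h=\pm1$ on the two halves of cell $i$.

Let $r^\circ=(r+\bar f)/2$. A hyperplane supporting $C_n$ at $r^\circ$ also supports it at $r$, so (6) holds at $r^\circ$ as well. Also, $r^\circ+\sigma h\mathbf 1_i\in C$ for $|\sigma|\le s/2$.

Now treat the two halves of cell $i$ as separate cells, and put $r'=r^\circ+(s/8)h\mathbf 1_i$. With $v=\mathbf 1_i-\mathbf 1_{i'}$ and small $t>0$, the point
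$$r'-tv=\tfrac12\big(r^\circ+(s/4)h\mathbf 1_i\big)+\tfrac12(r^\circ-2tv)$$
is interior to the cone in $\mathbb R^{2n+1}$. Indeed, the first term can be perturbed along $h\mathbf 1_i$, and the second in every direction of $\mathbb R^{2n}$. On the other side, $\langle\nu,r'+tv\rangle>0$, so $r'+tv\notin C$ for $t>0$.

The claim therefore applies to $r'$ and $v$. Move a little mass from the lower half of cell $i$ to its upper half. This preserves $\langle\lambda,v\rangle=0$, so the resulting function lies in $C$. But it exceeds $r'$ on part of cell $i$ and equals $r'$ elsewhere, so its pairing with $\nu$ is positive. This contradicts $\langle\nu,f\rangle\le0$ on $C$. ∎

## 4 Agnostic Compression for Linear Regression

Let $\mathcal F$ be the class of affine functions on $\mathbb R^d$, with real labels. For a spectral loss with measure $\mu$, let $J\in\{0,1,\dots,\infty\}$ be the number of points in $\operatorname{supp}\mu\setminus\{1\}$. Thus $J=0$ for $\ell_1$. For $\ell_\infty$, for CVaR at a level $u<1$, and for $M_\theta$ with $\theta>0$, we have $J=1$.

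**Theorem 10 (Optimal compression for linear regression).** *Put $D=d+1$. Under any spectral loss, $\mathcal F$ has an exact scheme that uses at most $D+\min\{J,D\}$ examples and $O(D\log(D+1))$ bits. No exact scheme always retains fewer examples, even if its number of bits is bounded only by an arbitrary function of $m$.*

### 4.1 Exact Compression to $D+\min\{J,D\}$ Examples

*Proof of the upper bound.* Consider a finite hyperplane arrangement in $\mathbb R^n$ whose normals span $\mathbb R^n$. Its closed cells are polyhedra that contain no line. So a function that is bounded below and affine on each closed cell attains its minimum at a vertex. That vertex is the unique solution of $n$ of the hyperplane equations.

Let $W\subseteq\mathbb R^m$ be the space of prediction vectors of $\mathcal F$ on $S$, so that $\dim W\le D$. The residuals $r_i$ are affine functions on $W$. The loss is affine on each cell cut out by the equations $r_i=0$ and $r_i=\pm r_j$, where we discard those that do not define hyperplanes. Hence at most $D$ equations, involving at most $2D$ examples, determine an optimal prediction vector.

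Now let $J$ be finite, with $\operatorname{supp}\mu\setminus\{1\}=\{u_1,\dots,u_J\}$. On $\mathbb R^m$ we have $A_0=A_{1/m}$, so we may take each $u_j>0$. The formula of Rockafellar and Uryasev [18] states that
$$A_u(r)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1{um}\sum_i\max\{|r_i|-\tau,0\}\Big\}.$$
Introduce one variable $\tau_j$ for each $u_j$. The resulting objective on $W\times\mathbb R^J$ is nonnegative, and it is affine on each cell cut out by $r_i=0$ and $r_i=\pm\tau_j$. Hence at most $D+J$ equations determine an optimum, and each involves one example.

We use whichever bound is smaller. We retain the examples in the equations and record the equations with $O(D\log(D+1))$ bits. The reconstruction returns any affine function that solves them, together with some $\tau$ in the second case. By uniqueness, its predictions on $S$ are optimal. ∎

### 4.2 Fewer Examples Do Not Suffice

*Proof of the lower bound.* Let $J'=\min\{J,D\}$. Fix affinely independent instances $x_1,\dots,x_D$, on which $\mathcal F$ takes arbitrary values. If $J'=0$, put $m=D$.

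Otherwise, choose $u_1<\dots<u_{J'}$ in $\operatorname{supp}\mu\setminus\{1\}$. For a suitable large $m$, there are even integers
$$0=c_0<c_1<\dots<c_{J'}=m-(D-J')$$
such that $[c_{j-1}/m,c_j/m]$ is a neighborhood of $u_j$ in $[0,1]$. The weights (1) are not constant on the ranks $c_{j-1}+1,\dots,c_j$. If they were, the concave function $\Phi$ would be affine on that whole neighborhood, contrary to $u_j\in\operatorname{supp}\mu$.

For an integer $M$, consider the following samples of length $m$.

- For $j\le J'$, put $R_j=J'-j+1$. Give $x_j$ exactly $(c_j-c_{j-1})/2$ copies of each of the labels $-R_j-\alpha_j/M$ and $R_j+\beta_j/M^2$, where $\alpha_j,\beta_j\in\{0,\dots,M-1\}$. The *center* of $x_j$ is the midpoint of these labels, and it determines $(\alpha_j,\beta_j)$.
- For $j>J'$, give $x_j$ one label, also called its center, chosen from $M$ values spaced $3m(J'+1)$ apart.

There are $M^{D+J'}$ such samples, drawn from a pool of at most $2DM$ labeled examples.

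Let $t_j$ be the deviation of a predictor from the center of $x_j$. The loss is convex in $t$ and even in each $t_j$. So $t=0$ is optimal, with value at most $J'+1$. At $t=0$, the residuals of $x_j$ for $j\le J'$ occupy exactly the ranks $c_{j-1}+1,\dots,c_j$.

Let $t$ be any optimum, and let $j\le J'$. By evenness and convexity, moving only coordinate $j$ from zero, by any $s\in[0,|t_j|]$, is also optimal. For small $s>0$, this changes the loss by $s$ times the difference between the total weights of the first and second halves of those ranks. That difference is positive, so $t_j=0$. For $j>J'$, the inequality $N\ge\ell_1$ gives $|t_j|\le m(J'+1)$.

An optimal predictor thus determines every center, so the samples need $M^{D+J'}$ distinct outputs. Since $m$ is fixed, (2) allows a scheme retaining $k$ examples only $O(M^k)$ outputs. Letting $M\to\infty$ gives $k\ge D+J'$. ∎

## 5 Open Problems

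Theorem 3 gives no growth rate, whereas the bound in Theorem 2(b) is linear.

**Open Problem: A rate for all symmetric losses.** If $N\ne\ell_1$ and $N\not\ge M_{1/2}$, must every exact scheme for $\mathcal E$ have size $m^{\Omega(1)}$?

Above $M_{1/2}$, our classification covers only spectral losses. At $M_{1/2}$ itself, a logarithmic gap remains.

**Open Problem: Losses at and above the threshold.** Which symmetric losses $N\ge M_{1/2}$ allow exact schemes of polylogarithmic size for all classes of finite pseudo-dimension? Under $M_{1/2}$, where between $\log m$ and $\log^2m$ does the optimal size for $\mathcal E$ lie?

## A Auxiliary Proofs for Section 3

**Boosting.** The argument is the standard one of [9, 10, 14].

*Proof of Lemma 4.* For each finite list of constraints that $\mathcal F$ can satisfy, fix in advance one member that satisfies it. Write $f_K$ for the member assigned to the constraints on $K\subseteq A$.

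The error set $\{x\in A:f(x)\notin I_x\}$ is the union of the set where $f$ is too large and the set where $f$ is too small. As $f$ ranges over $\mathcal F$, each of these two families has VC dimension at most $d$. So the error sets have VC dimension $O(d)$.

By the $\varepsilon$-net theorem [11], for every distribution on $A$ there is a set $K$ of at most $q=O(d)$ instances that meets every error set of probability above $1/3$. Then $f_K$ errs with probability at most $1/3$. By the minimax theorem, there is a distribution over sets $K$ of size at most $q$ under which $f_K$ errs at each $x\in A$ with probability at most $1/3$.

Draw an odd number $O(\log m)$ of sets from this distribution. By Hoeffding's inequality and a union bound, with positive probability a strict majority of the functions $f_K$ is correct at every $x\in A$. Their pointwise median satisfies all the constraints. ∎

**Extension to real masses.**

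*Proof of Lemma 7.* For positive rational masses $w$, let $N_w(r)$ be the loss of the step function with value $r_j$ on a cell of mass $w_j$. Given two such mass vectors $w$ and $w'$, choose partitions $(E_j)$ and $(E'_j)$ of a common uniform grid, with these masses, such that $E_j\cap E'_j$ has mass $\min\{w_j,w'_j\}$.

Averaging $\sum_j|r_j|\mathbf 1_{E_j}$ over the cells $E'_j$ does not increase $N$. The result is at least $|r_j|\min_i(w_i/w'_i)$ on $E'_j$. By monotonicity,
$$N_{w'}(r)\le\max_i\frac{w'_i}{w_i}\cdot N_w(r).$$
Also, $|N_w(r)-N_w(r')|\le\max_j|r_j-r'_j|$. Hence $N_w(r)$ has a unique jointly continuous extension to positive real masses.

The norm axioms, the bound $N\ge\ell_1$, and the averaging inequality pass to the limit. So does invariance under changing signs, permuting cells, and merging cells with equal values. ∎
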